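# Guarded Exploration: Learning Rationalizable Binary Actions at Cost Sublinear in the Elimination Length

Claude

*Autonomous unpublished manuscript*

## Abstract

Iterated best response finds a $\Delta$-rationalizable profile from $\tilde O(LNA/\Delta^2)$ bandit samples in a game with $N$ players, $A$ actions each, and elimination length $L$. Wang, Kong, Bai and Jin conjectured that this rate is minimax optimal. We show that in binary-action games it can be beaten by a polynomial factor in $L$, at every margin $\Delta$. A polynomial-time learner needs only $\tilde O(NL^{4/5}/\Delta^2)$ samples. We also prove that every learner needs $\tilde\Omega(NL^{3/4}/\Delta^2)$ samples. The optimal exponent of $L$, previously known only to lie in $[0,1]$, therefore lies in $[3/4,4/5]$.

## 1 Introduction

Rationalizable actions are those that survive repeated deletion of strictly dominated actions [3, 10]. They are difficult to learn from noisy payoffs, because an action may look attractive until many actions of other players have been deleted. Standard no-regret dynamics can take exponential time [14]. Wang, Kong, Bai and Jin [13] proved that $\tilde O(LNA/\Delta^2)$ samples suffice and that $\Omega(NA/\Delta^2)$ are necessary, and they conjectured the rate $\Theta(LNA/\Delta^2)$. The conjecture has a natural rationale. Deletion rounds appear to be sequential, and within a round the players appear to need separate experiments, since one player trying a deleted action can corrupt everyone else's measurements. We show that with two actions these costs do not multiply. A corrupted measurement carries information about which players have already settled, and that information can be reused over many rounds.

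The paper makes three contributions: i) a procedure, called a guard, that turns a corrupted measurement into a set of players who can be skipped with a bounded number of corrections; ii) a polynomial-time learner using $\tilde O(NL^{4/5}/\Delta^2)$ samples in every binary-action game; iii) a lower bound of $\tilde\Omega(NL^{3/4}/\Delta^2)$ that holds even in dominance-solvable games.

## 2 Preliminaries

A binary-action game has payoffs $u_i:\{0,1\}^N\to[0,1]$ for $i\in[N]$. Fix $\Delta\in(0,1)$. In each round of $\Delta$-elimination, every player deletes each action that some mixed action beats by at least $\Delta$ against all surviving opponent profiles [13]. The *elimination length* is the number of rounds that delete something. A profile is *$\Delta$-rationalizable* if none of its actions is ever deleted.

With two actions, an action beaten by a mixture is beaten by the other action with at least the same margin. Two actions cannot beat each other, so each player loses at most one action and the elimination length is at most $N$.

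The *level* $\ell_i$ is the round in which player $i$ loses an action, or $\infty$ if there is none. When $\ell_i<\infty$, let $\sigma_i$ be the surviving action. Then
$$
u_i(\sigma_i,a_{-i})\ge u_i(1-\sigma_i,a_{-i})+\Delta\quad\text{whenever }a_b=\sigma_b\text{ for all }b\text{ with }\ell_b<\ell_i. \tag{1}
$$
A player of finite level is *right* in a profile $p$ if $p_i=\sigma_i$, and *wrong* otherwise. The *height* $h(p)$ is the least level of a wrong player, or $\infty$ if there is none. Thus $p$ is $\Delta$-rationalizable exactly when $h(p)=\infty$.

For $x\in[0,1]^N$, we write $S\sim x$ for a set containing each $i$ independently with probability $x_i$.

## 3 Problem Formulation

The learner knows $N$, $\Delta$ and an upper bound $L\le N$ on the elimination length. In one sample it chooses a profile $a$ and observes a fresh random vector in $[0,1]^N$, whose law depends only on $a$ and whose mean is $(u_i(a))_i$. It must output a $\Delta$-rationalizable profile with probability at least $1-\delta$. Let $\mathsf S(N,L,\Delta)$ be the least worst-case number of samples that suffices for $\delta=0.1$.

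The conjecture of [13] asserts, for $A=2$, that
$$
\mathsf S(N,L,\Delta)=\Theta(NL/\Delta^2).
$$
We read it as a statement about all algorithms, so the learner may use the feedback of all players when choosing its next profile. The notation $\tilde O$ hides powers of $\log(N/\delta)$, and $\tilde\Omega$ hides powers of $\log(N/\Delta)$.

## 4 Solution Approach

The learner lets about $k$ players experiment at once. Let $k$ be the largest power of two with $k^5\le L$, and set
$$
m=\lceil N/k\rceil,\qquad J=\log_2k,\qquad v_j=k2^{-j},\qquad n_j=mv_j,\qquad \rho_j=2^{-j-2}.
$$
Note that $m\ge k^4$, $L<32k^5$, $n_0\ge N$ and $n_J=m$. We assume that $k$ exceeds a sufficiently large fixed polynomial in $\log(N/\delta)$. Otherwise iterated best response already meets the claimed bound.

### 4.1 Probes and Scans

$\mathrm{Probe}(p,S)$ takes $O(\Delta^{-2}\log(N/\delta))$ samples in which the players in $S$ act uniformly and independently and all others follow $p$. For $i\in S$, it sums the feedback of $i$, with sign $+$ when $a_i\ne p_i$ and sign $-$ otherwise. Player $i$ *objects* if the sum is positive. A *solo probe* has $S=\{i\}$.

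Each summand has mean equal to half the average gain from deviating. By (1) and Hoeffding's inequality, the following holds with high probability.

> **(P)** If $i\in S$ has finite level $\ell_i\le h(p)$ and no member of $S$ has a lower level, then $i$ objects exactly when it is wrong in $p$.

$\mathrm{Scan}(p,V)$ runs $\tilde O(m)$ probes with independent sets $S\sim\mathbf 1_V/m$. For each $i\in V$, it uses the sets containing $i$ to estimate
$$
\Pr_{S\sim \mathbf 1_V/m}\big[i\text{ objects in }\mathrm{Probe}(p,S\cup\{i\})\big]
$$
to within $0.1$. It returns the players whose estimate is at least $1/2$. A scan can err in both directions: it can omit a wrong player, and it can return players who would not object alone.

### 4.2 Guard Update

A *test* is a fixed randomized map $S\mapsto\phi(S)\in\{0,1\}$ that costs one probe to evaluate. Its mean $\Phi(x)=\mathbb E_{S\sim x}\phi(S)$ is multilinear in $x$.

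A *guard* in layer $j\in\{0,\dots,J-1\}$ is launched on a set $V$ with $|V|\le n_j$. It is given between $1$ and $m$ tests $\phi_s$, each satisfying
$$
\Phi_s(\mathbf 1_V/m)\ge 0.4. \tag{2}
$$
It maintains a *held* set $Z$, a *reported* set $F$ and a vector $x$, initially $V$, $\emptyset$ and $\mathbf 1_V/m$. Its parameters and potential are
$$
\beta=20\ln m,\qquad \lambda=\frac1{100v_j},\qquad \eta=\frac{\lambda}{3\beta},\qquad \Psi(x)=-\frac1\beta\ln\sum_se^{-\beta\Phi_s(x)}.
$$

**Refresh.** Estimate $\partial_i\Psi(x)$ to within $\lambda$ for every $i\in Z$. The guard *covers* the players whose estimate is at least $2\lambda$. Let $Y$ be the rest of $Z$. If $|Y|>\rho_j|Z|$, *thin* $Y$: independently with probability $\eta$, remove each $i\in Y$ from $Z$ and set $x_i=0$. After a thinning, refresh again.

**Report.** When a covered player $f$ is reported, move it from $Z$ to $F$. Set $x_f=1$ if there is only one test, and increase $x_f$ by $\eta$ otherwise. Then refresh.

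The guard also refreshes at launch. It *expires* and is deleted as soon as $|Z|<m/10$.

### 4.3 Profile Update

Start from any profile $p$ and run $46k$ phases of $k^4$ steps each. The learner keeps a set $C$ of *cleared* players and two kinds of guards. *Clearing guards* respond to spurious objections, and *standing guards* respond to missed ones. At the start of each phase, empty $C$ and delete all clearing guards. Let $\gamma=40J/k^4$. One step is as follows.

1. **Scan.** Compute $B=\mathrm{Scan}(p,C)$ and put $U_0=[N]\setminus C$. For $j=0,\dots,J-1$:
   - Let $V_j$ be the members of $U_j$ not held in layer $j$, and compute $P_j=\mathrm{Scan}(p,V_j)$.
   - If $|P_j|>n_j/4$, declare an *overflow* in layer $j$ and leave the loop.
   - Otherwise let $U_{j+1}$ consist of $P_j$ and the members of $U_j$ that are held but not covered in layer $j$.
2. **Verify.** Draw $\xi$ uniformly from $[0,1]$. The step is *full* if there was an overflow or $\xi\le1/k$. Solo-probe all of $U_0$ in a full step, and only $U_J$ otherwise. Let $O$ be the set of objectors.
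3. **Launch.** Every test stores the current $p$ and keeps using that profile.
   - If layer $j$ overflowed and $|P_j\setminus O|\ge n_j/8$, launch a clearing guard on $V_j$ in layer $j$. Its *candidates* are $P_j\setminus O$. Its single test picks a uniform candidate $i$ and returns $1$ if $i$ objects in $\mathrm{Probe}(p,S\cup\{i\})$.
   - If there was no overflow and $\xi\le\gamma$, put $M_j=(O\cap V_j)\setminus P_j$. For each $j$ with $1\le|M_j|\le m$, launch a standing guard on $V_j$ in layer $j$. It has one test for each $i\in M_j$, which returns $1$ if $i$ does not object in $\mathrm{Probe}(p,S\cup\{i\})$.
4. **Report.** While some guard covers a member of $O$, report that player to that guard.
5. **Move.** Flip the actions of $B\cup O$ in $p$, and add $O$ to $C$.

When a clearing guard expires, let $x_F$ be its vector with all coordinates outside $F$ set to zero. For each candidate $i$, run $O(\log(N/\delta))$ probes on $S\cup\{i\}$ at the stored profile, with $S\sim x_F$. Add to $C$ every candidate that objects at least once in these probes. Then delete all clearing guards in that layer.

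The output is the final profile $p$.

## 5 Theoretical Analysis of Guarded Exploration

Subsection 5.1 analyzes a single guard, Subsection 5.2 gives the upper bound, and Subsection 5.3 gives the lower bound. All proofs are in Appendix B. The lemmas of Subsections 5.1 and 5.2 hold on one event of probability at least $1-\delta$, described there.

### 5.1 Bounded corrections for a guard

**Lemma 5.1 (Guard invariant).** *A guard in layer $j$ has the following properties.*

1. *Its held set only shrinks. After each completed refresh, it covers all but a $\rho_j$ fraction of that set.*
2. *With one test, it receives $O(v_j)$ reports and uses $\tilde O(mv_j^2k)$ probes over its lifetime. With several tests, it receives $\tilde O(k^2)$ reports and uses $\tilde O(mk^4)$ probes.*
3. *If it expires, then $\Phi_s(x_F)\ge0.1$ for every test $s$.*

**Interpretation.** Covered players can be left out of scans, because only a bounded number of them can later be reported. A guard can expire only by reproducing the measurement error with players who have themselves objected.

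### 5.2 Safety and progress of the learner

**Definition 5.2 (Protected height).** Consider a phase that starts at height $h_0$. Let $h^*$ be the least integer such that more than $m/10$ players have level in $[h_0,h^*)$, or $\infty$ if there is none. The *protected height* during the phase is $g=\min\{h(p),h^*\}$.

**Lemma 5.3 (Safety).** *The protected height never decreases during the run. A step that starts with $g<h^*$ increases $g$ if it solo-probes every wrong player of level $g$ outside $C$.*

**Lemma 5.4 (Cost).** *The run makes $\tilde O(k^3)$ reports and $\tilde O(mk^5)$ probes. Each layer contains at most $10k$ unexpired guards at any time.*

**Theorem 5.5 (Upper bound).** *In every binary-action game with elimination length at most $L$, the learner returns a $\Delta$-rationalizable profile with probability at least $1-\delta$. It uses*
$$
\tilde O\big(NL^{4/5}/\Delta^2\big)
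$$
*samples and time polynomial in $N$, $1/\Delta$ and $\log(1/\delta)$.*

**Interpretation.** The conjectured rate is too large by a factor of $L^{1/5}$, up to logarithms that do not involve $\Delta$. The saving therefore persists as $\Delta\to0$, and however large $N$ is as a polynomial in $L$.

### 5.3 Necessity of polynomial growth in the elimination length

**Definition 5.6 (Hidden-chain game).** Let $\kappa=\lceil c_0\ln(N/\Delta)\rceil$ for a large constant $c_0$. Let $R\ge1$ be the largest integer with $\kappa^2R^4\le L/100$, and put $K=\kappa R$ and $T=R^2K^2$.

Choose, uniformly at random, distinct *chain players* $f_1,\dots,f_T$ and disjoint sets $X_1,\dots,X_R$ of other players, each of size $\lfloor N/(4R)\rfloor$. Split $[T]$ into $R^2$ consecutive *segments* of length $K^2$. Group the segments into $R$ consecutive *epochs* of $R$ segments each. Write $e(t)$ for the epoch of index $t$, $\operatorname{pos}(r)\in[R]$ for the position of segment $r$ in its epoch, and $H_r$ for the chain players in segments $1,\dots,r$.

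Identify a profile with the set $S$ of players choosing $1$. Define
$$
d_r(S)=|S\setminus H_r|+\kappa\operatorname{pos}(r),\qquad D_e(S)=\min_{r\text{ in epoch }e}d_r(S),
$$
$$
\psi_e(S)=\begin{cases}1&\text{if }S\cap(X_1\cup\dots\cup X_e)=\emptyset,\\ \operatorname{clip}_{[0,1]}\big(4-D_e(S)/K\big)&\text{otherwise.}\end{cases}
$$
Let $\pi(S)$ be the largest $t\ge0$ with $f_1,\dots,f_t\in S$. The payoffs are $u_i(S)=\frac12-\Delta\mathbf 1[i\in S]+b_i(S)$. The *bonus* $b_i$ is zero off the chain, and
$$
b_{f_t}(S)=\begin{cases}2\Delta\,\psi_{e(t)}(S)&\text{if }\pi(S)=t,\\-2\Delta\,\psi_{e(t)}(S)&\text{if }\pi(S)=t-1,\ t<T\text{ and }f_{t+1}\in S,\\0&\text{otherwise.}\end{cases}\tag{3}
$$
Feedback consists of independent Bernoulli variables with these means.

**Theorem 5.7 (Lower bound).** *There are absolute constants $c,c'>0$ such that, for $\Delta\le1/8$ and $c'\ln^2(N/\Delta)\le L\le N$,*
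$$
\mathsf S(N,L,\Delta)\ \ge\ \frac{c\,NL^{3/4}}{\Delta^2\sqrt{\ln(N/\Delta)}}.
$$
*The bound holds even for games with a unique $\Delta$-rationalizable profile.*

**Interpretation.** Signals vanish when many more than $K$ unidentified players experiment. Finding one chain player directly then costs about $N/(K\Delta^2)$ samples. The slope $1/K$ of $\psi_e$ offers a second route, which reveals a whole segment at $K^2$ times that cost. The offsets $\kappa\operatorname{pos}(r)$ stop this route from revealing later segments.

**Corollary 5.8 (Dominance-solvable games).** *Suppose $\Delta$-elimination leaves a single profile, which is then the unique Nash equilibrium. It can be learned from $\tilde O(N^{9/5}/\Delta^2)$ samples without knowing the elimination length. Under the conditions of Theorem 5.7 with $L=N$, learning it requires $\tilde\Omega(N^{7/4}/\Delta^2)$ samples in the worst case.*

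This is the case $L=N$ of the two theorems.

## 6 Conclusion and Future Work

In binary-action games, the sample complexity of rationalizability grows polynomially but sublinearly with the elimination length. We have not determined the exact exponent, and a factor of $L^{1/20}$ separates our bounds. The algorithm also has two restrictions. It pools the players' feedback, which iterated best response does not need to do. It also relies on property (P), which is specific to two actions. Closing the gap and treating three actions are the next questions.

# Appendix

## A Related Work

**Learning to Eliminate Dominated Actions.** Evolutionary dynamics remove iteratively dominated actions in the limit [8], and Hedge removes dominated actions at an explicit rate [5]. Wu, Xu and Yao [14] proved exponential lower bounds for dual averaging and gave a polynomial bandit algorithm. The closest work is that of Wang et al. [13], from which we take the model, the conjecture, and the fact that a best response survives one round longer than the profile it answers. Their upper bound is linear in $L$, and their lower bound does not grow with $L$. We improve both by polynomial factors for two actions.

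**Payoff Queries in Many-Player Games.** Goldberg and Roth [6] use simultaneous sampling to compute approximate correlated equilibria of binary-action games with logarithmically many queries. Exact correlated equilibria require exponentially many [7]. Approximate correlated equilibria may be supported on iteratively dominated actions [14], so simultaneous sampling alone does not give rationalizability. Guards supply the additional control.

**Techniques.** The guard uses three standard tools: multilinear extensions of set functions [4], the Margulis–Russo derivative identities [9], and an exponential potential for maintaining many constraints [11]. The lower bound uses a hidden prefix order, as in [1], and the usual bandit change of measure [2]. Hiding a random set so that a fixed query almost never detects it is a device from submodular lower bounds [12].

## B Theory Proofs

For the upper bound we analyze ideal probes, obtained by overwriting any answer that violates (P). The law of an ideal probe depends only on $(p,S)$, so tests are fixed randomized maps.

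Each concentration statement in B.1 and B.2 fails with conditional probability at most $(\delta/N)^{c}$, where the constant $c$ can be made as large as needed. The same holds for the accuracy of a scan and for the agreement of a real probe with the ideal one. Before the first failure, only $N^{O(1)}$ such statements are used. Hence all of them hold with probability at least $1-\delta$, and we work on that event. The learner aborts if it exceeds the probe bound of Lemma 5.4, so its sample bound holds on every run.

### B.1 Proof for Section 5.1

**Proof of Lemma 5.1.** Part 1 holds by construction. Write $v=v_j$ and $\rho=\rho_j$, so that $v/\rho=4k$. Let $w_s\propto e^{-\beta\Phi_s(x)}$ be normalized weights. There are at most $m$ tests, so
$$
\min_s\Phi_s-0.05\le\Psi\le\min_s\Phi_s.
$$
In particular $\Psi\ge0.35$ at launch. Along any line in $x$,
$$
\Psi'=\sum_sw_s\Phi_s',\qquad \Psi''=\sum_sw_s\Phi_s''-\beta\operatorname{Var}_w(\Phi_s'). \tag{4}
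$$
For $0<x_i<1$, put $\chi_i=(\mathbf 1[i\in S]-x_i)/(x_i(1-x_i))$. These variables are independent and centered, with variance $1/(x_i(1-x_i))$. Differentiating the product measure gives
$$
\partial_i\Phi_s=\mathbb E[\phi_s(S)\chi_i],\qquad \partial_i\partial_{i'}\Phi_s=\mathbb E[\phi_s(S)\chi_i\chi_{i'}]\quad(i\ne i'). \tag{5}
$$
Multilinearity gives $|\partial_i\Phi_s|\le1$ and $\partial_i^2\Phi_s=0$.

**Step 1: Estimating the gradient.** Estimate every $\Phi_s(x)$ to within $\lambda/(16\beta)$, using $\tilde O(mv^2)$ probes in total. The resulting weights $\hat w_s$ are within a factor $e^{\pm\lambda/8}$ of $w_s$. Replacing $w$ by $\hat w$ therefore changes $\partial_i\Psi$ by at most $\lambda/2$.

Now draw $s\sim\hat w$ and $S\sim x$. For $i\in Z$ we have $x_i=1/m$, so $\phi_s(S)\chi_i$ has magnitude at most $m$ and variance at most $2m$. One probe supplies this variable for all $i\in Z$. By (5) and Bernstein's inequality, $\tilde O(m/\lambda^2)=\tilde O(mv^2)$ probes estimate all the means to within $\lambda/2$.

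Consequently $\partial_i\Psi\ge\lambda$ for covered players, and $\partial_i\Psi\le3\lambda$ on $Y$.

**Step 2: One thinning.** Put $\mu=|Y|/m$ and $x(\tau)=x-\tau\mathbf 1_Y/m$ for $0\le\tau\le\eta$. On this segment $\operatorname{Var}\chi_i\le4m$ for $i\in Y$. By (5) and Cauchy–Schwarz,
$$
|\Phi_s'|\le\frac1m\Big\|\sum_{i\in Y}\chi_i\Big\|_2\le2\sqrt\mu,\qquad
|\Phi_s''|\le\frac1{m^2}\Big\|\sum_{i\ne i'\in Y}\chi_i\chi_{i'}\Big\|_2\le\frac{\sqrt2\,|Y|\cdot4m}{m^2}\le6\mu.
$$
Thus (4) gives $\Psi''\ge-6\mu-4\beta\mu\ge-5\beta\mu$. Since $\Psi'(0)\ge-3\lambda\mu$,
$$
\Psi(x(\eta))\ge\Psi(x)-3\lambda\eta\mu-\tfrac52\beta\eta^2\mu\ge\Psi(x)-4\lambda\eta\mu. \tag{6}
$$
Let $x'$ be the vector after the random thinning. By multilinearity, $\mathbb E\,\Phi_s(x')=\Phi_s(x(\eta))$. Each removal decision changes $\Phi_s(x')$ by at most $1/m$. McDiarmid's inequality therefore gives, for all $s$,
$$
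|\Phi_s(x')-\Phi_s(x(\eta))|\le\tilde O\big(\sqrt{|Y|}/m\big)\le\tilde O(k^{-3/2}), \tag{7}
$$
where we used $|Y|\le km$ and $m\ge k^4$. The same bound holds for $\Psi$, which is $1$-Lipschitz in $(\Phi_s)_s$ for the supremum norm.

**Step 3: All thinnings.** A thinning removes $\eta|Y|\ge\eta\rho m/10\ge k^3/(12000\beta)$ players in expectation. By a Chernoff bound it removes at least $\eta|Y|/2\ge\eta\rho|Z|/2$. Since $|Z|$ stays between $m/10$ and $vm$ until expiry, there are at most
$$
1+\frac{2\ln(10v)}{\eta\rho}=\tilde O(k)
$$
thinnings. At most $vm$ players are removed in all, so the values $\eta\mu$ sum to at most $2v$.

The losses in (6) therefore total at most $8\lambda v=0.08$. Those in (7) total $\tilde O(k^{-1/2})\le0.07$, by our assumption on $k$.

**Step 4: Reports.** With one test, $\Psi$ is affine in $x_f$ with slope at least $\lambda$, so a report raises it by at least $\lambda/2$. With several tests, (4) gives $\partial_f^2\Psi\ge-\beta$, so a report raises it by at least $\lambda\eta-\beta\eta^2/2\ge\lambda\eta/2$.

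It follows that $\Psi\ge0.35-0.15=0.2$ throughout. Since $\Psi\le1$, the gains from reports total at most $1$. The number of reports is thus at most $2/\lambda=O(v)$ with one test, and at most $2/(\lambda\eta)=\tilde O(v^2)$ with several. The gradient is estimated once at launch and once after each thinning or report, which proves part 2.

**Step 5: Expiry.** The vector $x$ is supported on $Z\cup F$. At expiry, a set $S\sim x$ meets $Z$ with probability below $0.1$. Hence $\Phi_s(x_F)\ge\Phi_s(x)-0.1\ge\Psi(x)-0.1\ge0.1$. ∎

### B.2 Proofs for Section 5.2

**Proof of Lemma 5.3.** Fix a phase. We show by induction on its steps that $g$ does not decrease, and that all players cleared or reported during the phase have level at least $h_0$.

By (P), a player of level below $h(p)$ does not object in a solo probe. So
$$
\ell_i\ge h(p)\ge g\ge h_0\qquad\text{for every }i\in O. \tag{8}
$$
A clearing guard stores a profile from the current phase, which has height at least $h_0$. Its reported players have level at least $h_0$ by (8). By (P), no candidate of level below $h_0$ objects in the probes made at expiry. Hence every member of $C$ has level at least $h_0$.

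Now take a player $i$ with $\ell_i\le g$ and $\ell_i<h^*$.

- If $i\notin C$ at the start of the step, then by (P) it is flipped exactly when it is wrong and solo-probed.
- If $i\in C$, then by the definition of $h^*$ at most $m/10$ members of $C$ have a lower level. A set $S\sim\mathbf 1_C/m$ avoids them with probability at least $0.9$. By (P) and the accuracy of the scan, $i\in B$ exactly when $i$ is wrong.

Both claims follow within a phase. The next phase starts with protected height $h(p)\ge g$, so $g$ is monotone over the whole run. ∎

**Proof of Lemma 5.4.**

**Step 1: Launches are valid.** A guard is launched on players not held in its layer, and held sets only shrink. So the held sets in one layer are disjoint. Each has size at least $m/10$, which gives at most $10k$ guards per layer.

We have $|U_0|\le n_0$. If layer $j$ does not overflow, then
$$
|U_{j+1}|\le n_j/4+\rho_jN\le n_{j+1}.
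$$
Thus $|V_j|\le n_j$ and $|U_J|\le m$. Condition (2) follows from the accuracy of the scan: members of $P_j$ object with probability at least $0.4$, and members of $V_j\setminus P_j$ with probability at most $0.6$.

**Step 2: Clearing guards.** Suppose a clearing guard in layer $j$ expires. By Lemma 5.1, its candidates object under $x_F$ with average probability at least $0.1$. At least a $1/20$ fraction of them therefore object with probability at least $1/20$, and the repeated probes put all of those in $C$.

These are at least $n_j/160$ players, and all were outside $C$ at the guard's launch. That launch followed every earlier clearing expiry in the layer, since each such expiry deletes all the layer's clearing guards. So a phase has at most $160\cdot2^j$ clearing expiries in layer $j$.

Between consecutive ones there are at most $10k+1$ clearing launches in that layer, by Step 1. This gives $O(2^jk)$ launches per phase. By Lemma 5.1, the clearing guards of one phase use
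$$
\sum_jO(2^jk)\cdot\tilde O(mk^34^{-j})=\tilde O(mk^4)
$$
probes and receive $\sum_jO(2^jk\,v_j)=\tilde O(k^2)$ reports. The probes at expiry add $\tilde O(N)$ per phase.

**Step 3: Standing guards.** By a Chernoff bound, $\tilde O(k)$ of the $46k^5$ steps have $\xi\le\gamma$. So $\tilde O(k)$ standing guards are launched in the whole run. They use $\tilde O(mk^5)$ probes and receive $\tilde O(k^3)$ reports.

**Step 4: Scans and solo probes.** Each step uses $\tilde O(m)$ probes for its scans and for $U_J$. A full step uses at most $N\le km$ more.

There are $O(k^4)$ steps with $\xi\le1/k$. An overflow in layer $j$ either launches a clearing guard or adds more than $n_j/8\ge m/4$ players to $C$. So there are $O(k^2)$ overflows per phase. Summing all contributions over the $46k$ phases proves the lemma. ∎

**Proof of Theorem 5.5.** By Lemma 5.4, the number of samples is $\tilde O(mk^5/\Delta^2)=\tilde O(NL^{4/5}/\Delta^2)$. The computation per sample is polynomial. It remains to show that $g$ reaches $\infty$.

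**Step 1: Blocked steps.** Call a step *blocked* if $g<h^*$, there is no overflow, and some wrong player $i$ of level $g$ lies in $U_0\setminus U_J$. By Lemma 5.3, every other step with $g<h^*$ increases $g$. There are at most $L<32k^5$ of those.

For the analysis, draw the solo-probe outcomes of all of $U_0$ before $\xi$, and define $M_j$ from these outcomes. In a blocked step, fix such a player $i$ and the layer $j$ with $i\in U_j\setminus U_{j+1}$. Player $i$ objects in its solo probe by (P). One of three cases holds, and the case is determined before $\xi$ is drawn.

- **(a) $i$ is covered in layer $j$.** If $\xi\le1/k$, a report occurs. This happens $\tilde O(k^3)$ times in the run.
- **(b) $i\in M_j$ and $|M_j|>m$.** If $\xi\le1/k$, then $C$ gains more than $m$ players. This happens at most $46k^2$ times.
- **(c) $i\in M_j$ and $|M_j|\le m$.** If $\xi\le\gamma$, a standing guard is launched with a test for $i$.

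A guard launched in case (c) never expires. Its stored profile has height $\ell_i$. By (8) and the monotonicity of $g$, every player ever reported to it has level at least $\ell_i$. So by (P), $i$ objects for every $S\subseteq F$, and the test for $i$ has $\Phi(x_F)=0$. Part 3 of Lemma 5.1 then rules out expiry. By Lemma 5.4, there are at most $10kJ$ such launches.

**Step 2: Counting blocked steps.** The values of $\xi$ at successive steps of a given case are independent and uniform. Suppose that some case occurred $k^5$ times. In case (a) or (b), a Chernoff bound would give at least $k^4/2$ steps with $\xi\le1/k$. In case (c), it would give at least $20kJ$ steps with $\xi\le\gamma$. Each contradicts the corresponding bound above. So fewer than $3k^5$ steps are blocked.

**Step 3: Counting phases.** Fewer than $35k^5$ steps start with $g<h^*$, so fewer than $35k$ phases end with $g<h^*$.

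Among phases that end with $g=h^*<\infty$, the intervals $[h_0,h^*)$ are disjoint, and each contains the levels of more than $m/10$ players. There are at most $10k$ of these phases.

Hence one of the $46k$ phases ends with $g=\infty$. By Lemma 5.3, the final profile has infinite height. ∎

### B.3 Proof for Section 5.3

**Proof of Theorem 5.7.** The assumption on $L$ ensures that $R$ exists and that $L/1600\le T\le L/100\le N/100$. All payoffs lie in $[1/4,3/4]$.

**Step 1: The game is dominance solvable.** Every player off the chain deletes action $1$ in the first round. On the remaining profiles, every $\psi_e$ equals $1$.

Suppose also that $f_1,\dots,f_{t-1}$ choose $1$. If $t=T$ or $f_{t+1}$ chooses $0$, then $f_t$ earns $\frac12+\Delta$ from action $1$ and $\frac12$ from action $0$. Otherwise it earns $\frac12-\Delta$ and $\frac12-2\Delta$, respectively. So within $T+1\le L$ rounds, only the profile $\{f_1,\dots,f_T\}$ survives.

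Fix a learner that uses at most $Q$ samples and succeeds with probability at least $0.9$. We may assume $Q\le N^2/\Delta^2$, since otherwise there is nothing to prove.

**Step 2: A reference game.** Call $t$ *interior* if $t-2,\dots,t+1$ lie in one segment. At least $T/2$ indices are interior. Fix one, lying in segment $r$ and epoch $e$.

Condition on $X_1,\dots,X_{e-1}$ and on all indexed chain players in segments up to $r$, except $f_t$ and $f_{t+1}$. Call this the *known data*, and call all other players *fresh*. There are at least $N/2$ fresh players, and the remaining roles are assigned uniformly among them.

Let $w(S)$ count the members of $S$ that are not known chain players. Call $S$ *light* if $w(S)\le10K$ and *heavy* otherwise. Put
$$
d^0_r(S)=w(S)+\kappa\operatorname{pos}(r),\qquad
\psi^0(S)=\operatorname{clip}_{[0,1]}\Big(4-\tfrac1K\min\Big\{d^0_r(S),\ \min_{r'<r}d_{r'}(S)\Big\}\Big).
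$$
Here and below, $r'$ ranges over the segments of epoch $e$. The *reference game* is obtained from (3) by ending the chain at $t-1$ and replacing $\psi_e$ with $\psi^0$. It depends only on the known data.

We single out two kinds of light queries, both recognizable from the known data.

- A light query is *direct* if $\pi(S)\ge t-2$.
- A light query is *indirect* if $\pi(S)\le t-3$, $e(\pi(S)+1)=e$, and $d^0_r(S)\le d_{r'}(S)+2$ for all $r'<r$.

**Step 3: Regular queries.** Call $S$ *regular* if all of the following hold.

1. If $S$ is light, then $|S\cap(H_{r'}\setminus H_r)|\le\kappa(r'-r)/2$ for all $r'>r$.
2. If $w(S)>K$, then $S$ meets $X_1\cup\dots\cup X_e$.
3. If $S$ is heavy, then it contains at least $4K$ players off the chain.

Fix $S$ and the known data. The intersection in condition 1 has hypergeometric size, with mean at most
$$
20K^3(r'-r)/N\le\kappa(r'-r)/5.
$$
For condition 2, either $S$ meets an earlier $X_{e'}$, or it has more than $K$ fresh members. In the second case it misses $X_e$ with probability at most $(1-1/(8R))^K\le\exp(-\kappa/8)$. For condition 3, choose $10K$ of the members counted by $w(S)$. In expectation, at most $K/5$ of them lie on the chain.

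Chernoff bounds for sampling without replacement now give
$$
\Pr[S\text{ is not regular}]\le(R+2)\exp(-\Omega(\kappa))\le0.01/Q \tag{9}
$$
when $c_0$ is large enough.

**Step 4: Comparing payoffs.** Let $S$ be regular and put $\nu=|S\cap\{f_t,f_{t+1}\}|$, so that $d_r=d^0_r-\nu$.

If $S$ is heavy, conditions 2 and 3 give $\psi^0(S)=0$ and $\psi_{e'}(S)=0$ for all $e'\ge e$. The bonuses from earlier epochs are the same in both games. So the payoffs agree.

Suppose $S$ is light. Then $\psi_e(S)=\operatorname{clip}_{[0,1]}(4-D_e(S)/K)$. This follows from condition 2 if $w(S)>K$, and otherwise both sides equal $1$. Condition 1 gives
$$
d_{r'}(S)\ge d_r(S)+\kappa/2>d_r(S)+2\qquad\text{for all }r'>r. \tag{10}
$$
Hence $|\psi_e(S)-\psi^0(S)|\le\nu/K$. The difference is zero if $d_r^0(S)>d_{r'}(S)+2$ for some $r'<r$.

If $\nu=0$, the same clauses of (3) apply in both games, and the payoffs agree. If $\pi(S)\le t-3$, the same clauses again apply, and only $f_{\pi(S)}$ and $f_{\pi(S)+1}$ can have a bonus. These bonuses differ between the games only if $S$ is indirect, and then by at most $4\Delta/K$. On a direct query, each game has at most two nonzero bonuses, each of size at most $2\Delta$.

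For Bernoulli means in $[1/4,3/4]$, the KL divergence is at most six times the squared difference. So on a regular query, the divergence from the reference feedback to the true feedback is at most
$$
O(\Delta^2)\,\mathbf 1[\nu\ge1]\,\big(\mathbf 1[S\text{ is direct}]+K^{-2}\,\mathbf 1[S\text{ is indirect}]\big). \tag{11}
$$

**Step 5: Change of measure.** Let $\theta=\lfloor c_1N/(K\Delta^2)\rfloor$ for a small constant $c_1$. Since $N\ge100K^2$, we have $\theta\ge1$ when $c_0$ is large. Stop the learner as soon as it has made $\theta$ direct queries or $K^2\theta$ indirect ones.

Consider three joint laws of the roles and the stopped run. Under $\mathbb P$, feedback comes from the true game. Under $\mathbb P_0$, it comes from the reference game. Under $\mathbb P_1$, it comes from the true game on regular queries and from the reference game on the others.

Under $\mathbb P_0$, the run is independent of the fresh roles given the known data. Each light query therefore has $\nu\ge1$ with probability at most $40K/N$. The chain rule and (11) give
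$$
\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_1)\le O(\Delta^2K\theta/N)=O(c_1).
$$
By Pinsker's inequality, we can choose $c_1$ so that the total variation distance is at most $0.01$.

Let $G$ be the event that, in the stopped run,

- every query is regular,
- fewer than $\theta/2$ direct queries contain $f_t$, and
- the learner does not halt with the correct output.

Under $\mathbb P_0$, the first condition fails with probability at most $0.01$, by (9). The second fails with probability at most $40K/N\le0.01$, by Markov's inequality. A correct output has size $T$ and contains $f_t$, so the third fails with probability at most $2T/N\le0.02$.

Thus $\mathbb P_1(G)\ge0.95$. The laws $\mathbb P$ and $\mathbb P_1$ agree on runs whose queries are all regular, so $\mathbb P(G)\ge0.95$.

With probability at least $0.85$, therefore, $G$ holds and the unstopped learner succeeds. On this event the stopping rule must have fired. So the learner made either at least $\theta/2$ queries with $\pi(S)\in\{t-2,t-1\}$, or $K^2\theta$ regular indirect queries.

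**Step 6: Summing over the chain.** In the unstopped true run, let $a_t$ count the queries with $\pi(S)\in\{t-2,t-1\}$. Then $\sum_ta_t\le2Q$.

Give each query with $\pi(S)<T$ a label, defined without reference to $t$. With $\bar e=e(\pi(S)+1)$, the label is the last segment $\bar r$ of epoch $\bar e$ that satisfies $d_{\bar r}(S)\le D_{\bar e}(S)+2$. Let $q_r$ count the queries labelled $r$, so that $\sum_rq_r\le Q$.

By (10) and the definition of an indirect query, every regular indirect query for $t$ is labelled by the segment $r(t)$ containing $t$. Step 5 thus gives, for every interior $t$,
$$
\mathbb E\big[a_t+q_{r(t)}/K^2\big]\ge0.85\cdot\theta/2.
$$
Each segment contains $K^2$ indices. Summing over the interior indices yields $3Q\ge0.2\,T\theta$. Finally $T/K=\kappa R^3=T^{3/4}/\sqrt\kappa$, so
$$
Q=\Omega\Big(\frac{NT}{K\Delta^2}\Big)=\Omega\Big(\frac{NL^{3/4}}{\Delta^2\sqrt{\ln(N/\Delta)}}\Big).\qquad∎
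$$
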